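# Value-Blind Sampling for k-Nearest Neighbor Regression of Black-Box Models: A Lower Bound in Every Dimension and the Optimal Rate in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the placement of $N$ support points can improve unweighted $k$-nearest neighbor ($k$-NN) regression of a smooth, noiseless black box on $\mathbb R^d$, $d\ge2$. The sampling scheme is value-blind: it may use the input law, the tail region and a fixed growth condition, but no further information about the outputs. Suppose that the gradient is Lipschitz and the input density is bounded below on some ball where the output exceeds the tail threshold. We prove that no such scheme and no choice of $k$ gives a worst-case mean squared tail error of smaller order than $N^{-4/(d+1)}$. In the plane we attain this bound, provided the input has a finite eighth moment and the tail is not the whole space. The optimal planar rate is thus $N^{-4/3}$, whereas neither independent sampling nor a bounded $k$ can beat $N^{-1}$. More generally, we find the planar minimax error up to constants for every $k$ and every smoothness $\beta\in(1,2]$. The construction rests on an exact identity: deleting all but every $n$-th row of a square grid, and raising $k$ from $2$ to $2n$, leaves the $k$-NN regression of every affine function unchanged almost everywhere. A related identity gives the rates $N^{-12/13}$ and $N^{-3/4}$ for $d=3$ and $d=4$. The optimal exponent for $d\ge3$ remains open.

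**Keywords:** Black-box surrogate modeling; $k$-nearest neighbor regression; optimal design; minimax lower bound; higher-order Voronoi diagram

## 1 Introduction

When a simulation model is expensive, it is evaluated at a few inputs and replaced by a surrogate elsewhere. Bettels, Knispel & Weber (2026) study this task for $k$-NN surrogates that must be accurate where the output is extreme. They bound the error by means of a growth condition, place new support points where this bound is likely to fall, and prove consistency on a grid. Their kernels are built from the input law, the tail region and the growth condition. We ask what the best possible use of this information would achieve.

A growth condition bounds the error of each neighbor separately. For a Lipschitz condition, it cannot certify a mean squared error (MSE) of smaller order than $N^{-2/d}$. If the black box is smooth, however, errors of different neighbors can cancel. To first order, all that matters is the distance between the query point and the centroid of its $k$ neighbors. This leads to a geometric question: how closely can the centroid follow the query?

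Let $h=(k/N)^{1/d}$ be the typical radius of a neighborhood. For independent samples the centroid misses the query by about $h/\sqrt k$. We show that no arrangement of points reduces this below order $h/k$ in mean square. This is the amount by which the centroid jumps when a neighbor is exchanged for one on the far side of the neighborhood. The difficulty is to exclude designs in which the centroid moves through many exchanges between nearby points.

In the plane the limit $h/k$ is attained. The design that attains it consists of widely spaced, densely filled rows. When $k$ matches the ratio of the two spacings, the $k$-NN rule interpolates linearly between adjacent rows, although all its weights are equal.

Our contributions, under the assumptions of Section 2, are the following.

- (i) We prove the bound $h/k$ for every point set, every $k$ and every $d\ge2$. For black boxes of smoothness $\beta\in(1,2]$, every value-blind scheme therefore has worst-case MSE at least of order $N^{-2\beta/(d-1+\beta)}$.
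- (ii) In the plane, for inputs with a finite eighth moment and a tail that is not the whole space, the minimax MSE of value-blind sampling is of order $1/(kN)+(k/N)^\beta$ for all $1\le k\le N$.
- (iii) Under the same conditions we construct designs for $d=3,4$ whose error bounds improve by a power of $N$ on the bound given by ordinary stratified sampling.

### 1.1 Literature

For $k$-NN regression with noisy independent data, see Györfi et al. (2002). Noiseless data with independent design points are treated in Kohler & Krzyżak (2013) and Biau & Devroye (2015). The latter analyze both fixed and diverging $k$, and our bound for independent samples is a standard calculation of this kind, included for comparison. Designs that react to observed values are considered in Kravberg et al. (2022) and fall outside our lower bound.

The exponent $2/(d+1)$ for the unsquared error also governs piecewise constant approximation on $N$ convex cells adapted to the function; see Davydov, Kozynenko & Skorokhodov (2019). Those results do not imply ours. Our cells do not depend on the function, and a $k$-NN regression can have far more than $N$ of them.

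These cells form the order-$k$ Voronoi diagram. In the plane it has $O(kN)$ cells (Lee 1982), which gives another route to the planar case of Theorem 3.3. Counting cells does not suffice in higher dimensions: for $d=3$ and $k=4$ there can be order $N^2$ of them (Bläsius et al. 2020). Diagrams of lattices are studied in Edelsbrunner et al. (2022). The monotonicity of the centroid map, from which we start, is known from the theory of the distance to a measure (Chazal, Cohen-Steiner & Mérigot 2011).

The variance estimate for stratified samples in Section 4.2 is classical in discrepancy theory; see Beck & Chen (1987). The lower bounds of that theory for counting points in balls average over the radius. They do not obstruct our designs, because the $k$-NN rule uses only one radius at each center.

### 1.2 Outline

Section 2 formulates the problem. Section 3 gives the lower bounds and Section 4 the constructions. Section 5 compares the resulting rates, and Section 6 concludes. The proofs are collected in the appendix.

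## 2 The Problem of Value-Blind Data Acquisition

Let $d\ge2$ and $\beta\in(1,2]$. Fix an input law $\nu$ on $\mathbb R^d$ and a threshold $\gamma\in\mathbb R$. The black box $s:\mathbb R^d\to\mathbb R$ can be evaluated exactly at any point. Its smoothness is measured by

$$\|s\|_\beta=|s(0)|+|\nabla s(0)|+\sup_{x\ne y}\frac{|\nabla s(x)-\nabla s(y)|}{|x-y|^{\beta-1}}.$$

For $L>0$ and a closed tail region $T\subseteq\mathbb R^d$, put

$$\mathcal F=\bigl\{s\in C^1(\mathbb R^d):\ \|s\|_\beta\le L,\ \{s\ge\gamma\}=T\bigr\}.$$

The following assumption is in force throughout.

**Assumption 2.1.** There are $s_0\in\mathcal F$ with $\|s_0\|_\beta<L$ and a closed ball of positive radius on which $s_0>\gamma$ and $\nu$ dominates a positive multiple of Lebesgue measure.

A *design* is a list of at least $k$ and at most $N$ points $X_i\in\mathbb R^d$, with repetitions allowed. A *neighbor set* of $z$ is a set $I$ of $k$ indices such that $|X_i-z|\le|X_j-z|$ for all $i\in I$ and $j\notin I$. The $k$-NN regression is $\hat s(z)=\frac1k\sum_{i\in I}s(X_i)$, with any measurable tie-breaking rule. Outside finitely many hyperplanes, all neighbor sets of $z$ consist of the same points with the same multiplicities.

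**Definition 2.2.** A *value-blind scheme* is a probability law $\mathbb P$ on designs that is the same for all $s\in\mathcal F$. Its worst-case MSE and the minimax MSE are

$$\mathcal M(\mathbb P)=\sup_{s\in\mathcal F}\mathbb E_{\mathbb P}\int_T(\hat s-s)^2\,d\nu,\qquad \mathcal M_{N,k}=\inf_{\mathbb P}\mathcal M(\mathbb P).$$

**Remark 2.3.** The expected integral is criterion (3) of Bettels, Knispel & Weber (2026), before its discretization. For a fixed growth condition, their score (6) depends on $s$ only through $T$. The greedy, fully adaptive, semi-adaptive and tempered schemes built on this score are therefore value-blind, on any grid. So are crude and subset sampling.

Their implementation estimates $T$ by $\{\hat s\ge\gamma_N\}$ with $\gamma_N\le\gamma$, and this uses values in general. It is value-blind when $T=\mathbb R^d$, a case that our lower bound includes.

We write $B(z,t)$ for a closed ball and set

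$$h=(k/N)^{1/d}.$$

Positive constants $c,C$ may change from line to line. They may depend on $d$, $\nu$ and $\mathcal F$, but never on $N$, $k$ or the design.

## 3 Lower Error Bounds for k-NN Regressions of Black-Box Models

We first express the error through the centroid of the neighbors. We then show that this centroid cannot follow the query at fine scales. Finally we translate this into a bound on the MSE.

### Step 1: Reduction to the Centroid

For a neighbor set $I$ of $z$, define

$$m_I=\frac1k\sum_{i\in I}X_i,\qquad r(z)=\max_{i\in I}|X_i-z|,\qquad \Delta(z)=\max_I|m_I-z|,$$

where the last maximum runs over all neighbor sets of $z$. The radius $r$ does not depend on $I$ and is $1$-Lipschitz. Taylor's formula gives

$$|\hat s(z)-s(z)|\le|\nabla s(z)|\,\Delta(z)+\|s\|_\beta\,r(z)^\beta. \tag{1}$$

For affine $s$, the error is exactly $\nabla s\cdot(m_I-z)$.

Let $D=\{\pm e_1,\dots,\pm e_d\}$ be the signed coordinate vectors. The first lemma shows that a large value of $\Delta$ is never isolated. It also holds for infinite, locally finite point sets.

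**Lemma 3.1.** *If $\varepsilon>0$ and $|w-z|\le\varepsilon$, then*

$$\Delta(z)\le 9d\,\varepsilon+3\sqrt d\,\max_{e\in D}\Delta\bigl(w+2\sqrt d\,\varepsilon e\bigr).$$

*Proof.* See Appendix A.1. □

### Step 2: A Local Obstruction

**Lemma 3.2.** *For every design, every $z_0$ and every $0<\ell\le r(z_0)/(3000\,d^4k)$, there is $y\in B(z_0,2\sqrt d\,\ell)$ with $\Delta(y)>\ell/2$.*

*Proof.* See Appendix A.1. □

The idea is as follows. If the centroid followed the query at scale $\ell$, all points entering or leaving the neighborhood would lie in one small cluster near its boundary sphere. Exchanges within this cluster are almost tangent to the sphere. They cannot move the centroid far enough when the query moves toward the cluster.

Integration gives an inequality that needs no regularity of the design.

**Theorem 3.3.** *There is $c_d>0$, depending only on $d$, such that for every design and every ball $B$ of radius $b$,*

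$$\int_B\Delta(z)^2\,dz\ \ge\ c_d\,b^{d+2}\,\frac{h^2}{k^2}.$$

*Proof.* See Appendix A.1. □

### Step 3: The Minimax Lower Bound

**Theorem 3.4.** *For all $1\le k\le N$,*

$$\mathcal M_{N,k}\ \ge\ c\Bigl(\frac{h^2}{k^2}+h^{2\beta}\Bigr)\ \ge\ c\,N^{-2\beta/(d-1+\beta)}. \tag{2}$$

*If the value-blind scheme $\mathbb P$ draws $N$ independent points from a common law, which may depend on $N$ and $k$, then*

$$\mathcal M(\mathbb P)\ \ge\ c\Bigl(\frac{h^2}{k}+h^{2\beta}\Bigr). \tag{3}$$

*Proof.* See Appendix A.2. □

**Remark 3.5.** (i) The proof uses only perturbations of $s_0$ with arbitrarily small Lipschitz constant. If $s_0$ satisfies $|s_0(x)-s_0(y)|\le\varphi(x,y)$, the bounds therefore persist on the subclass with growth condition $\varphi(x,y)+\varepsilon|x-y|$, with $c$ depending on $\varepsilon>0$.

(ii) For $\beta=2$, finitely many fixed $C^\infty$ perturbations suffice. Higher smoothness thus does not remove the barrier $N^{-4/(d+1)}$.

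## 4 Construction of Sampling Methods

We first construct infinite point sets whose neighborhoods have radius of order one, and then turn them into designs.

**Definition 4.1.** A *pattern with exponent $\kappa$* is a family $(P_k)_{k\ge1}$ of possibly random, locally finite subsets of $\mathbb R^d$ with the following property. For some $A\ge1$, all $k$ and all $w\in\mathbb R^d$,

$$\#\bigl(P_k\cap B(w,1)\bigr)\le Ak,\qquad r(w)\le A,\qquad \mathbb E\,\Delta(w)^2\le Ak^{-\kappa}.$$

Here $r$ and $\Delta$ refer to $k$ neighbors in $P_k$, and the first two bounds hold for every realization.

### 4.1 Row Sampling in the Plane

Let

$$\Lambda=\{(i/2,\,j/2):\ i,j\in\mathbb Z,\ i+j\text{ odd}\}$$

be the set of edge midpoints of the unit square grid. The open squares $\{z:|z_1-\lambda_1|+|z_2-\lambda_2|<1/2\}$, $\lambda\in\Lambda$, tile the plane up to their boundaries.

**Proposition 4.2.** *Let $n\ge1$. If $z$ lies in the open square around $\lambda\in\Lambda$, then its $2n$ nearest neighbors in $\mathbb Z\times n\mathbb Z$ have centroid exactly $\lambda$. Consequently, the grids*

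$$P_k=\lceil k/2\rceil^{-1}\mathbb Z\times\mathbb Z$$

*form a pattern with exponent $2$.*

*Proof.* See Appendix A.3. □

The centroid in Proposition 4.2 does not depend on $n$. For an affine black box, a fraction $1/n$ of the rows therefore gives the same surrogate as the full grid with two neighbors. Only the second term of (1) limits the number of rows that can be deleted.

### 4.2 Layered Sampling in Dimensions Three and Four

Let $V=\mathbb Z$ if $d=3$, and let $V$ be the planar triangular lattice with unit edges if $d=4$. Tile each plane $\mathbb R^2\times\{v\}$, $v\in V$, by squares of area $\pi/k$. Let $P_k$ consist of one independent uniform point from each square.

**Proposition 4.3.** *For $d\in\{3,4\}$, these sets form a pattern with exponent $3/2$.*

*Proof.* See Appendix A.3. □

The reason is that a suitable ball around the query cuts the planes in discs whose areas are proportional to barycentric coordinates. For comparison, ordinary stratification places one uniform point in each cube of volume $1/k$. A ball of unit volume has $O(k^{1-1/d})$ cubes on its boundary, and the same variance estimate gives only the exponent $1+1/d$.

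### 4.3 Asymptotic Error on the Tail

A bounded tail can be covered by a scaled pattern. On an unbounded tail the points must thin out, and a general deformation would change the neighbor sets on which the identities rest. We use an inversion, which maps balls avoiding its center to balls and so preserves these sets.

**Proposition 4.4.** *Suppose that $T\ne\mathbb R^d$ and $\int|z|^8\,d\nu(z)<\infty$. If there is a pattern with exponent $\kappa$, then for all $1\le k\le N$,*

$$\mathcal M_{N,k}\le C\bigl(h^2k^{-\kappa}+h^{2\beta}\bigr).$$

*Proof.* See Appendix A.4. □

Besides $N$ and $k$, this construction uses only one ball that is known to lie outside the tail.

**Theorem 4.5.** *Suppose that $T\ne\mathbb R^d$ and $\int|z|^8\,d\nu(z)<\infty$.*

*(i) If $d=2$, then uniformly in $1\le k\le N$,*

$$\mathcal M_{N,k}\asymp\frac1{kN}+\Bigl(\frac kN\Bigr)^\beta .$$

*Hence $\min_k\mathcal M_{N,k}\asymp N^{-2\beta/(\beta+1)}$. This rate is attained by a deterministic design with $k\asymp N^{(\beta-1)/(\beta+1)}$.*

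*(ii) If $d\in\{3,4\}$, then*

$$c\,N^{-2\beta/(d+\beta-1)}\le\min_k\mathcal M_{N,k}\le C\,N^{-2\beta/(d+\frac43(\beta-1))}.$$

*Proof.* Combine Theorem 3.4 with Propositions 4.2–4.4. To minimize, choose $k$ with $k^{-\kappa}\asymp h^{2(\beta-1)}$, so that $N=kh^{-d}\asymp h^{-d-2(\beta-1)/\kappa}$. □

### 4.4 Sharpness of the Centroid Inequality

In the plane, Proposition 4.2 shows that Theorem 3.3 is sharp for every $k$. In any dimension, a cubic grid shows this for bounded $k$. The theorem is also sharp at the other end of the range.

**Proposition 4.6.** *For every $d$ and $k\ge2d$, there is a design with at most $N=2k$ points such that $\Delta\le3\sqrt d/k$ almost everywhere on $(1,1+\frac1{2d})^d$.*

*Proof.* See Appendix A.3. □

A single design thus approximates all affine functions on a cube with MSE $O(N^{-2})$, whatever the dimension. In particular, the power of $k$ in Theorem 3.3 cannot be improved for any $d$.

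## 5 Comparison of the Sampling Methods

Table 1 lists exponents $a$ for a worst-case MSE of order $N^{-a}$.

| Value-blind sampling | Type of result | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| Any scheme, bounded $k$ | cannot be exceeded | $1$ | $2/3$ | $1/2$ |
| I.i.d. points, any $k$ | cannot be exceeded | $1$ | $4/5$ | $2/3$ |
| Ordinary stratification | achieved | $6/5$ | $8/9$ | $5/7$ |
| Rows or layers | achieved | $4/3$ | $12/13$ | $3/4$ |
| Any scheme, any $k$ | cannot be exceeded | $4/3$ | $1$ | $4/5$ |

*Table 1: Exponents for $\beta=2$ under the assumptions of Theorem 4.5.*

These assumptions cover the $\chi^2$ example of Bettels, Knispel & Weber (2026), in which $s_0(z)=|z|^2$ on $\mathbb R^3$, the input is standard normal and $\gamma=10$. Layered sampling with $k\asymp N^{4/13}$ has MSE $O(N^{-12/13})$ throughout a class $\mathcal F$ containing $s_0$. With $k$ fixed, as in their experiments, every value-blind scheme has worst-case MSE at least of order $N^{-2/3}$ on this class.

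A Lipschitz growth condition does not detect the improvement. The resulting error bound is a multiple of $\int_T(\frac1k\sum_{i\in I}|X_i-z|)^2d\nu(z)$, which is at least $ch^2$ for every design by (7) below. At the planar optimum for $\beta=2$, this bound is at least of order $N^{-2/3}$, while the true MSE is $O(N^{-4/3})$.

## 6 Conclusion

For smooth black boxes, value-blind sampling gains a power of $N$ when the design and the number of neighbors are chosen together. In the plane we have determined this gain exactly, and in every dimension we have bounded it.

For $d\ge3$ our upper and lower bounds do not match. Proposition 4.6 shows that a better power of $k$ in the centroid inequality would have to exploit that neighborhoods are small compared with the region. Our designs also depend on the budget $N$. We do not know whether one nested sequence of support points attains the planar rate for all $N$.

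## A Proofs

### A.1 Proofs of Section 3, Steps 1 and 2

Put $f_i(y)=y\cdot X_i-|X_i|^2/2$. The neighbor sets of $y$ are exactly the $k$-element sets that maximize $\sum_{i\in I}f_i(y)$. If $I$ and $J$ are neighbor sets of $z$ and $y$, respectively, then

$$0\le\sum_{i\in J}f_i(y)-\sum_{i\in I}f_i(y)\le k\,(m_J-m_I)\cdot(y-z). \tag{4}$$

The first inequality is the optimality of $J$ at $y$. The second follows from the optimality of $I$ at $z$.

**Proof of Lemma 3.1:** Let $I$ be a neighbor set of $z$ and $v=m_I-z$. Choose $e\in D$ with $v\cdot e\ge|v|/\sqrt d$. Let $J$ be a neighbor set of $y=w+2\sqrt d\,\varepsilon e$. By (4),

$$\varepsilon|v|\le v\cdot(y-z)\le(m_J-z)\cdot(y-z)\le\bigl(\Delta(y)+|y-z|\bigr)|y-z|.$$

Since $|y-z|\le3\sqrt d\,\varepsilon$, the claim follows. □

**Proof of Lemma 3.2:** Translate so that $z_0=0$, and write $B=B(0,\ell)$. Suppose for a contradiction that $\Delta\le\ell/2$ on $B(0,2\sqrt d\,\ell)$.

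1.) *The exchanges have small total length.* Let $I,I'$ be neighbor sets of $z,z'\in B$. Match the indices $p_j\in I'\setminus I$ with the indices $q_j\in I\setminus I'$ in any way, and put $v_j=X_{p_j}-X_{q_j}$. The affine function $f_{p_j}-f_{q_j}$ is nonpositive at $z$ and nonnegative at $z'$. It therefore vanishes at some $z_j\in B$, and

$$f_{p_j}(y)-f_{q_j}(y)=v_j\cdot(y-z_j)\qquad\text{for all }y. \tag{5}$$

Take $y=2\sqrt d\,\ell e$ with $e\in D$, and let $J$ be a neighbor set of $y$. Starting from $I$, carry out those exchanges for which (5) is positive. The sum of the $f_i(y)$ over the resulting set is at most the sum over $J$. Hence, by (4),

$$\sum_j\bigl(v_j\cdot(y-z_j)\bigr)_+\le k\,(m_J-m_I)\cdot(y-z)\le k\bigl(|y-z|+\ell\bigr)|y-z|\le12\,dk\ell^2 .$$

For each $j$, some $e\in D$ gives $v_j\cdot(y-z_j)\ge2\ell|v_j|-\ell|v_j|=\ell|v_j|$. Summing over the $2d$ directions yields

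$$\sum_j|v_j|\le\eta:=24\,d^2k\ell. \tag{6}$$

2.) *All exchanged points lie in one cluster.* Consider all neighbor sets of all points of $B$. Call an index *unstable* if it belongs to some of these sets but not to all. Let $\tau(y)$ be the $k$-th largest of the numbers $f_i(y)$.

Let $p$ be unstable, and let $I$ be a neighbor set of $y\in B$. There is a neighbor set $I'$ of a point of $B$ such that $p$ lies in exactly one of $I$ and $I'$. Let $q$ be the partner of $p$ in a matching as above. Exactly one of $p,q$ lies in $I$, so $\tau(y)$ is between $f_p(y)$ and $f_q(y)$. By (5) and (6),

$$|f_p(y)-\tau(y)|\le2\ell\eta\qquad\text{for all }y\in B.$$

For two unstable indices $p,p'$, the affine function $f_p-f_{p'}$ is thus bounded in absolute value by $4\ell\eta$ on a ball of radius $\ell$. Its gradient therefore satisfies

$$|X_p-X_{p'}|\le4\eta .$$

3.) *The centroid cannot move toward the cluster.* For any unit vector $\theta$, apply part 1 to $z=-\ell\theta$ and $z'=\ell\theta$. Since $\Delta\le\ell/2$ at both points,

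$$\sum_j\theta\cdot v_j=k\,\theta\cdot(m_{I'}-m_I)\ge k\ell .$$

In particular, there is an unstable index $p$. It is missing from a neighbor set of some $y\in B$. Thus $|X_p-y|\ge r(y)\ge r(0)-\ell$, and so $|X_p|\ge r(0)-2\ell>0$.

Now take $\theta=X_p/|X_p|$. The equation $f_{p_j}(z_j)=f_{q_j}(z_j)$ says that $v_j$ is orthogonal to

$$u_j=\tfrac12(X_{p_j}+X_{q_j})-z_j .$$

Both $p_j$ and $q_j$ are unstable, so $|X_p-u_j|\le4\eta+\ell\le5\eta$ by part 2. Using (6), we obtain

$$|X_p|\,k\ell\le\sum_jX_p\cdot v_j=\sum_j(X_p-u_j)\cdot v_j\le5\eta^2=2880\,d^4k^2\ell^2 .$$

Hence $r(0)\le2880\,d^4k\ell+2\ell<3000\,d^4k\ell$, contrary to the hypothesis. □

**Proof of Theorem 3.3:** By translation and scaling, let $B=B(0,1)$. Put $\rho=h/4$ and

$$G=\{z\in B(0,\tfrac12):\ B(z,\rho)\text{ contains fewer than }k/2\text{ design points}\},$$

counting with multiplicity. The number of design points in $B(z,\rho)$ has integral at most $N\rho^d\operatorname{vol}B=4^{-d}k\operatorname{vol}B$. By Markov's inequality and $d\ge2$,

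$$\operatorname{vol}G\ge\tfrac12\operatorname{vol}B(0,\tfrac12),\qquad \#\{i\in I:|X_i-z|>\rho\}>k/2 \tag{7}$$

for every $z\in G$ and every neighbor set $I$ of $z$.

Let $\ell=\rho/(3000\,d^4k)$ and $z_0\in G$. Lemma 3.2 gives $y\in B(z_0,2\sqrt d\,\ell)$ with $\Delta(y)>\ell/2$. Lemma 3.1 with $\varepsilon=\ell/(36d)$ then shows that

$$\sum_{e\in D}\Delta\bigl(w+2\sqrt d\,\varepsilon e\bigr)^2\ge\frac{\ell^2}{144\,d}\qquad\text{for all }w\in B(y,\varepsilon).$$

Integrating over $w$ gives $\int_{B(z_0,3\sqrt d\,\ell)}\Delta^2\ge c\,\ell^{d+2}$. All these balls lie in $B$. Integrating over $z_0\in G$ and applying Fubini's theorem yields $\int_B\Delta^2\ge c\,\ell^2$, with $c$ depending only on $d$. □

### A.2 Proofs of Section 3, Step 3

**Proof of Theorem 3.4:** A fixed translation and dilation replaces $\|\cdot\|_\beta$ by an equivalent norm. We may therefore take the ball of Assumption 2.1 to be $B(0,5)$. Fix a value-blind scheme $\mathbb P$, and write

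$$\mathcal M=\mathcal M(\mathbb P),\qquad Q(g)=\int_{B(0,1)}|\hat g-g|^2\,dz .$$

There is $\varepsilon_0>0$ such that $s_0\pm\varepsilon_0g\in\mathcal F$ whenever $g$ is supported in $B(0,5)$ and $\|g\|_\beta\le1$. The design has the same law for both signs, and $g\mapsto\hat g-g$ is linear. Subtracting the two errors gives

$$\mathbb E\,Q(g)\le C\,\|g\|_\beta^2\,\mathcal M \tag{8}$$

for all $g$ supported in $B(0,5)$. We apply this componentwise to complex and vector-valued functions.

Let $\Omega$ be the event that $B(0,2)$ contains at least $k$ design points. Let $\rho$ and $G$ be as in (7).

1.) *Too few points.* Fix a smooth $g_0\not\equiv0$ supported in $B(0,1/2)$. On $\Omega^c$ we have $r(z)>1$ for all $z\in B(0,1/2)$. Every design point in the support of $g_0$ is then a neighbor of every such $z$. Thus $\hat g_0$ is constant on $B(0,1/2)$, and $Q(g_0)\ge c$. By (8),

$$\mathcal M\ge c\,\mathbb P(\Omega^c).$$

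2.) *Linear functions.* Fix a smooth $\psi$ supported in $B(0,5)$ and equal to $1$ on $B(0,4)$. On $\Omega$, all neighbors of points of $B(0,1)$ lie in $B(0,4)$. For $g_1(x)=\psi(x)x$ we then have $Q(g_1)=\int_{B(0,1)}\Delta^2$. Theorem 3.3 and (8) give

$$\mathcal M\ge c\,\mathbb P(\Omega)\,h^2/k^2 .$$

3.) *Oscillating functions.* Let $\xi$ be a standard normal vector independent of the design, and put $g_\xi(x)=\psi(x)e^{\mathrm i\xi\cdot x/\rho}$. With $\sigma=(1+|\xi|)/\rho$, the first and second derivatives of $g_\xi$ are bounded by $C\sigma$ and $C\sigma^2$. Hence $\|g_\xi\|_\beta\le C\sigma^\beta$. On $\Omega$ and for $z\in G$, Jensen's inequality and (7) give

$$\mathbb E_\xi|\hat g_\xi(z)-g_\xi(z)|^2
=\mathbb E_\xi\Bigl|1-\frac1k\sum_{i\in I}e^{\mathrm i\xi\cdot(X_i-z)/\rho}\Bigr|^2
\ge\Bigl(1-\frac1k\sum_{i\in I}e^{-|X_i-z|^2/(2\rho^2)}\Bigr)^2\ge\frac{(1-e^{-1/2})^2}4 .$$

Averaging (8) over $\xi$ yields

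$$\mathcal M\ge c\,\mathbb P(\Omega)\,h^{2\beta}.$$

One of $\Omega,\Omega^c$ has probability at least $1/2$, and $h\le1$. This proves the first inequality in (2). For the second, note that $h/k=h^{1-d}/N$. Use the term $h^{2\beta}$ if $h\ge N^{-1/(d-1+\beta)}$, and the other term otherwise.

4.) *Independent samples.* Break ties by independent uniform marks, which does not change $Q$. Fix $z$. Condition on its neighbor set $I$ and on the points and marks with indices outside $I$. The vectors $Y_i=g_1(X_i)-g_1(z)$, $i\in I$, are then independent and identically distributed. Thus $\mathbb E\sum_{i\ne j\in I}Y_i\cdot Y_j\ge0$, and

$$\mathbb E|\hat g_1(z)-g_1(z)|^2\ge\frac1{k^2}\,\mathbb E\sum_{i\in I}|Y_i|^2\ge\frac{\rho^2}{2k}\,\mathbb P(\Omega\cap\{z\in G\}).$$

Integration and (8) give $\mathcal M\ge c\,\mathbb P(\Omega)h^2/k$. Together with parts 1 and 3, this proves (3). □

For Remark 3.5(ii), replace $g_\xi$ by $g_2(x)=\psi(x)|x|^2$. On $\Omega$ and for $z\in G$,

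$$\hat g_2(z)-g_2(z)-2z\cdot(m_I-z)=\frac1k\sum_{i\in I}|X_i-z|^2\ge\frac{\rho^2}2 ,$$

so that $Q(g_1)+Q(g_2)\ge ch^4$ on $\Omega$.

### A.3 Proofs of Sections 4.1, 4.2 and 4.4

**Proof of Proposition 4.2:** Both the grid and $\Lambda$ are invariant under translation by $(0,n)$. We may thus take $z=(x,y)$ with $0\le y\le n$. Write

$$\lambda=(u,j/2),\qquad x=u+a,\qquad y=j/2+b .$$

Then $0\le j\le2n$ and $|a\pm b|<1/2$. With $i=2n-j$, the four numbers $u\pm j/2$ and $u\pm i/2$ lie in $\mathbb Z+\frac12$.

Consider the open disc around $z$ with squared radius $y^2+(n-y)^2$. Its radius is at most $n$, so it can meet only the rows at heights $0$ and $n$. At height $n$ it cuts out the interval

$$(x-y,\ x+y)=\bigl(u-\tfrac j2+(a-b),\ u+\tfrac j2+(a+b)\bigr).$$

This interval contains exactly the $j$ integers between $u-j/2$ and $u+j/2$. At height $0$ the disc cuts out

$$\bigl(x-(n-y),\ x+(n-y)\bigr)=\bigl(u-\tfrac i2+(a+b),\ u+\tfrac i2+(a-b)\bigr),$$

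which contains exactly the $i$ integers between $u-i/2$ and $u+i/2$.

The disc therefore contains exactly $2n$ grid points, and these are the nearest neighbors of $z$. Both groups are symmetric about $u$. Their common centroid is $(u,\,jn/(2n))=\lambda$.

For $2n$ neighbors we thus have $r\le n$ and $\Delta\le1/2$ almost everywhere. By continuity, $r\le n$ everywhere. Lemma 3.1, with $w$ chosen outside a null set and $\varepsilon\to0$, gives $\Delta\le3$ everywhere.

For odd $k=2n-1$, every neighbor set extends to one of size $2n$ by adding a point at distance at most $n$. Hence $\Delta\le(6n+n)/(2n-1)\le7$. Scaling by $1/n$ gives $r\le1$ and $\Delta\le14/k$ for every $k$. A unit ball contains $O(k)$ points of the scaled grid. □

**Proof of Proposition 4.3:** The set $V$ is the vertex set of a tiling of $\mathbb R^{d-2}$ by regular simplices with unit edges. Let $z=(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$. Write $y=\sum_jt_jv_j$ in barycentric coordinates of a simplex containing it. Realizing the vertices $v_j$ as $e_j/\sqrt2$ shows that

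$$\varrho^2-|y-v_j|^2=t_j,\qquad\text{where }\ \varrho^2=\tfrac12\Bigl(1+\sum_it_i^2\Bigr)\le1 .$$

For any other $v\in V$, the function

$$\varrho^2-|y-v|^2=t_1+|y-v_1|^2-|y-v|^2$$

is affine in $y$ on the simplex. At a vertex $v_j$ it equals $1-|v_j-v|^2\le0$, so it is nonpositive throughout.

The open ball $U$ of radius $\varrho$ around $z$ therefore meets the planes in discs with centers $(x,v_j)$ and areas $\pi t_j$, and nowhere else. Their total area is $\pi$ and their common barycenter is $z$. Consequently,

$$M=\#(P_k\cap U),\qquad S=\sum_{p\in P_k\cap U}(p-z)$$

satisfy $\mathbb EM=k$ and $\mathbb ES=0$.

Both are sums of independent contributions from the squares. At most $C\sqrt k$ squares meet the boundary circles, and each adds at most $1$ to $\operatorname{Var}M$ and to $\mathbb E|S|^2$. At most $k$ squares lie inside $U$. Each of these adds nothing to $\operatorname{Var}M$ and at most $2\pi/k$ to $\mathbb E|S|^2$. Hence

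$$\mathbb E(M-k)^2+\mathbb E|S|^2\le C\sqrt k .$$

At least $k$ squares meet $U$, so $r(z)\le1+\sqrt{2\pi}<4$. Every neighbor set of $z$ either contains $P_k\cap U$ or is contained in it. The two sets differ by $|M-k|$ points within distance $4$ of $z$. Thus

$$k\Delta(z)\le|S|+4|M-k|,$$

and $\mathbb E\Delta(z)^2\le Ck^{-3/2}$. Finally, a unit ball meets $O(k)$ squares. □

**Proof of Proposition 4.6:** Put $n=\lfloor k/(2d)\rfloor$, $m=\lceil k/2\rceil$ and $t_i=(1+2/k)^i$. Since $n\ge k/(4d)$, we have $t_n\ge1+1/(2d)$. The design consists of

- $k$ copies of the origin,
- $m$ copies of $b=\frac km(1,\dots,1)$,
- the points $2t_ie_j$ for $0\le i<n$ and $1\le j\le d$.

At most $m+dn\le k$ of these points are nonzero.

Let $z$ lie in the cube, with no coordinate equal to any $t_i$. The point $b$ is strictly closer to $z$ than the origin is. The point $2t_ie_j$ is strictly closer than the origin if $t_i<z_j$, and strictly farther otherwise. A neighbor set therefore consists of all the closer points, completed by copies of the origin.

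Choose $1\le l\le n$ with $t_{l-1}<z_j<t_l$. The $j$-th coordinate of the centroid is

$$1+\frac2k\sum_{i<l}t_i=t_l .$$

It differs from $z_j$ by at most $t_l-t_{l-1}=2t_{l-1}/k\le3/k$. □

### A.4 Proofs of Section 4.3

**Proof of Proposition 4.4:** The set $T$ is closed and differs from $\mathbb R^d$. After a translation and dilation, we may assume $T\subseteq\{|z|\ge1\}$. Let $\iota(x)=x/|x|^2$.

For $0<t\le1$, the annulus $W=\{t\le|w|\le2\}$ contains at most $A'kt^{-d}$ points of $tP_k$, where $A'$ depends only on $A$ and $d$. Put $t=(A'k/N)^{1/d}$, a constant multiple of $h$.

If $t>1/(8A)$, then $h$ is bounded below. In this case $k$ copies of the origin suffice, since their worst-case MSE is finite. Otherwise we use the design

$$\iota(tP_k\cap W).$$

It has at most $N$ points. It has at least $k$, because $W$ contains a ball of radius $At$.

We claim that this design satisfies, for all $|z|\ge1$,

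$$r(z)\le Ct|z|^2,\qquad \mathbb E\,\Delta(z)^2\le C\,(t^2k^{-\kappa}+t^4)\,|z|^6 . \tag{9}$$

1.) Suppose $|z|>1/(8At)$. All design points have norm at most $1/t\le8A|z|$. Thus $\Delta(z)\le r(z)\le9A|z|$, and (9) follows because $t|z|$ is bounded below.

2.) Suppose $1\le|z|\le1/(8At)$, and put $w=\iota(z)$, so that $8At\le|w|\le1$. The ball $B(w,At)$ lies in $W$ and contains at least $k$ points $p$ of $tP_k$. Each satisfies

$$|\iota(p)-z|=\frac{|p-w|}{|p||w|}\le2At|z|^2 .$$

Hence $r:=r(z)\le2At|z|^2\le|z|/4$.

The inversion maps $B(z,r)$, interior to interior, onto a ball with center $w'=z/(|z|^2-r^2)$. All points of this ball have norm between $\frac45|w|$ and $\frac43|w|$, so it lies in $W$. Every neighbor set $I$ of $z$ is therefore mapped to a neighbor set of $w'$ in the full set $tP_k$. Denote the centroid of the image by $m'$.

The center $w'$ may be random, but

$$|w'-w|\le\frac{2r^2}{|z|^3}\le\varepsilon:=8A^2t^2|z|,$$

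and $\varepsilon$ is deterministic. Let $\Delta'$ denote the function $\Delta$ for $tP_k$. By Lemma 3.1,

$$|m'-w|\le C(\varepsilon+Y),\qquad Y=\max_{e\in D}\Delta'\bigl(w+2\sqrt d\,\varepsilon e\bigr).$$

Definition 4.1 gives $\mathbb EY^2\le2dAt^2k^{-\kappa}$.

The derivative $\iota'(z)$ is $|z|^{-2}$ times an orthogonal map. On $B(z,r)$, the second derivatives of $\iota$ are bounded by $C|z|^{-3}$. Averaging Taylor's formula over $I$ yields

$$|m'-w-\iota'(z)(m_I-z)|\le Cr^2|z|^{-3}\le C\varepsilon .$$

Thus $\Delta(z)\le C|z|^2(\varepsilon+Y)$, which completes the proof of (9).

Finally, $|\nabla s(z)|\le C|z|$ for $s\in\mathcal F$ and $z\in T$. By (1), (9) and $t^4\le t^{2\beta}$,

$$\mathbb E\bigl(\hat s(z)-s(z)\bigr)^2\le C\,\bigl(t^2k^{-\kappa}+t^{2\beta}\bigr)|z|^8 .$$

Integrating over $T$ with respect to $\nu$ proves the proposition. □
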